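# One potential function shows that frequency-dependent selection adapts to Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations in Valiant's model of evolution cannot adapt to the Parity environment in polynomial time. Kaznatcheev showed that they can once organisms supply some of each other's challenges. His analysis lists the games between residents and mutants, separates evolution into a fast and a slow stage, and studies a random walk on local fitness peaks.

This article gives a simpler proof for the same dynamics: a Moran process with isotropic point-mutations and double-mutations, started from any genotype. One identity modulo 2 decides which mutants invade. It follows that a weighted distance to the target contracts in expectation at every mutation. The contraction gives both the polynomial running time and the failure probability, with no division into stages.

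---

Valiant [1] modelled evolution as learning in which the only feedback is average performance on a fixed distribution of challenges. This feedback can be simulated by statistical queries, and Kearns [2] proved that these cannot efficiently learn parities under the uniform distribution. Parity is therefore not adaptable-to in Valiant's model. Kaznatcheev [3] calls that model *strict algorithmic Darwinism*, and extends it by letting the population bias the challenges. His main theorem says that this bias makes Parity easy.

I prove that theorem in the following explicit form. Here $n\ge2$ is the genome length, $M$ the population size, $b$ the biotic share of challenges, $\beta$ the strength of selection, and $\mu$ the relative frequency of double-mutations.

**Theorem 1.** *Under extended algorithmic Darwinism, Parity is adaptable-to. More precisely, let $0<\delta<1/2$ and*

$$0<b\le \tfrac12,\qquad M\ge 64n^3,\qquad \beta b\ge M,\qquad 2^{-M/2}\le\mu\le\tfrac12. \tag{1}$$

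*For every target $s\neq0^n$ and every initial genotype, the isotropic dynamics of Section 4 reach $s$ with probability at least $1-\delta$ within*

$$\Big\lceil \frac{28n^3}{\mu}\ln\frac{7n^2}{\delta}\Big\rceil\ \text{ mutations.}$$

*If $M=\Theta(n^3)$, they reach $s$ with probability at least $1-\delta$ within $O(\mu^{-1}n^6\log^2 n\,\log(1/\delta))$ birth-death events. If a mutation to $0^n$ is also allowed, both bounds hold for every target, including $0^n$.*

The last sentence covers the empty parity, which the analysis in [3] leaves out. Since the strict model is the case $b=0$, the hardness result above gives Kaznatcheev's separation.

**Corollary 2.** *Strictly more families of environments are adaptable-to under extended algorithmic Darwinism than under strict algorithmic Darwinism.*

The only earlier proof that I know is the one in [3]. The model, the dynamics and the head-tail terminology come from there. So does the observation that a finite population favours the joint loss of a head bit and a tail bit. Contracting a weighted distance to the optimum is the multiplicative drift method of Doerr, Johannsen and Winzen [4], with the tail bound as in Doerr and Goldberg [5]. Paixão et al. [6] brought runtime analysis to mutation-limited evolution on static landscapes. My contribution is an invasion rule and a potential that make this method work for Parity.

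Sections 1–4 set up the model. Proposition 3 gives the invasion rule and Proposition 4 the contraction, which together bound the number of mutations. Proposition 5 converts mutations into birth-death events. The proof of Theorem 1 is self-contained.

## 1 Strict algorithmic Darwinism: fixed challenges

**Environment and fitness ($w_x$):** An environment consists of a distribution $D$ on challenges $z\in\{0,1\}^n$ and a correct response $f(z)\in\{0,1\}$ to each. A genotype $x$ responds with $g_x(z)$ and has abiotic fitness $w_x=\Pr_{z\sim D}[g_x(z)=f(z)]$.

**Adaptable-to families:** A family of environments is *adaptable-to* if one evolutionary dynamic reaches, in each of them, a genotype with $w_x\ge1-\epsilon$. It must do so with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. We will reach $w_x=1$ from every initial genotype.

## 2 Extended algorithmic Darwinism: challenges from other organisms

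**Frequency-dependent fitness ($\omega_x$):** Let genotypes also be strings in $\{0,1\}^n$. With probability $1-b$, an organism's challenge is drawn from $D$. With probability $b$, it is the genotype of one of the other $M-1$ organisms, chosen uniformly. The fitness $\omega_x$ is the probability of responding correctly to this mixture.

**Errors ($E_{xy}$):** Put $E_{xy}=1$ if $g_x(y)\ne f(y)$, and $E_{xy}=0$ otherwise. The game matrix of [3] is $G_{xy}=1-E_{xy}$.

## 3 Problem and representation: repairs and deletions

**Parity environments ($s$):** Sums and inner products of strings are taken modulo 2. The distribution $D$ is uniform, $f(z)=s\cdot z$ for a hidden string $s$ with support $S$, and $g_x(z)=x\cdot z$. Hence $w_s=1$, $w_x=1/2$ for $x\ne s$, and $E_{xy}=(x+s)\cdot y$.

**Head and tail ($m$ and $\tau$):** The 1s of $x$ inside $S$ are its *head bits*, and those outside $S$ are its *tail bits*. Let $m(x)$ count the 0s of $x$ inside $S$, and let $\tau(x)$ count its tail bits. The head is *full* if $m(x)=0$. Call $x$ *even* or *odd* according to the parity of $\tau(x)$.

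**Repairs and deletions:** Flipping bit $i$ of $x$ is a *repair* if $x_i\ne s_i$, and a *deletion* if $x_i=1$. Thus removing a tail bit is both, and adding one is neither. For a mutant $y=x+d$,

$$E_{xx}\equiv\tau(x),\qquad E_{xy}\equiv E_{xx}+\#\text{repairs},\qquad E_{yx}\equiv E_{xx}+\#\text{deletions}\pmod 2. \tag{2}$$

Indeed, $(x+s)\cdot x$ counts tail bits. Replacing its second factor by $y$ adds $(x+s)\cdot d$, and replacing its first factor by $y+s$ adds $d\cdot x$.

## 4 Algorithm: mutation-limited Moran dynamics

**Selection ($r_k$):** One mutant $y$ appears among $M-1$ residents of type $x\neq s$. In each birth-death event, a parent is chosen with probability proportional to $e^{\beta\omega}$, and its copy replaces a uniformly chosen organism. This continues until one type remains, which becomes the resident for the next mutation. We stop when the resident is $s$.

Suppose there are $k$ mutants, $1\le k\le M-1$, and let $p_k$ be the probability that the parent is a mutant. Then $k$ rises with probability $p_k(M-k)/M$ and falls with probability $(1-p_k)k/M$. The ratio of these probabilities is $r_k=e^{\beta(\omega_y-\omega_x)}$.

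If $y=s$, then $\omega_y-\omega_x\ge(1-b)/2\ge1/4$, so every $r_k\ge2$. Otherwise the abiotic terms cancel, and counting the errors of each type gives

$$r_k=\kappa^{\Gamma(k)},\qquad \Gamma(k)=(M-k-1)E_{xx}+kE_{xy}-(M-k)E_{yx}-(k-1)E_{yy}, \tag{3}$$

where $\kappa=e^{\beta b/(M-1)}>2$.

**Fixation probability ($\phi_{yx}$):** The probability $h_k$ of fixation from $k$ mutants satisfies $h_{k+1}-h_k=(h_k-h_{k-1})/r_k$, with $h_0=0$ and $h_M=1$. Summing gives the classical formula (see, for example, [7])

$$\phi_{yx}=h_1=\Big(1+\sum_{j=1}^{M-1}\frac1{r_1\cdots r_j}\Big)^{-1}. \tag{4}$$

**Mutation ($\mu$):** As in [3], double-mutants arise when point-mutants cannot invade. Call a resident *stable* if no point-mutant fixes with probability above the neutral value $1/M$. At a stable resident, the next mutant flips a uniformly chosen pair of bits with probability $\mu$. In every other case it flips one uniformly chosen bit.

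## 5 Parity is easy: a single contraction

Call a mutant $y$ of a resident $x\ne s$ *favoured* if one of the following holds:

- (a) $y=s$;
- (b) $x$ is odd and $y$ is a point-mutant that deletes a tail bit;
- (c) $x$ is even and $y$ makes an odd number of repairs and an even number of deletions.

**Proposition 3.** *A favoured mutant has $\phi_{yx}\ge1/2$. If $x$ is even and $y$ is not favoured, then $\phi_{yx}\le1/M$, and $\phi_{yx}\le\mu/M$ when $y$ is a point-mutant.*

*Proof.* For $y\ne s$, equations (2) and (3) give $\Gamma(k)=M-k-1$ in case (b), and $\Gamma(k)=k-(k-1)E_{yy}\ge1$ in case (c). So in all three cases $r_k\ge2$ for $k\le M-2$, and $r_{M-1}\ge1$. By (4),

$$1/\phi_{yx}\le(1+2^{-1}+\dots+2^{2-M})+2^{2-M}=2.$$

Now let $x$ be even and $y$ not favoured. By (1), we have $2^{2-M}\le\mu/M$. If $E_{yx}=1$, then $\Gamma(1)\le2-M$, so $\phi_{yx}\le r_1\le2^{2-M}$.

Otherwise $E_{yx}=E_{xy}=0$ and $\Gamma(k)=-(k-1)E_{yy}\le0$, so $\phi_{yx}\le1/M$. A point-mutation of this kind is neither a repair nor a deletion, so it adds a tail bit. Then $E_{yy}=1$, and $\phi_{yx}\le r_1\cdots r_{M-1}\le r_{M-1}\le 2^{2-M}$. □

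An odd resident has a favoured point-mutant by (b). The favoured point-mutants of an even resident are those that add a head bit. So the stable residents are exactly the even ones with a full head.

Define the potential

$$V(x)=m(x)+2\tau(x)+4n\lceil\tau(x)/2\rceil .$$

The first two terms reward giving up a head bit to remove a tail bit. The last term acts as a ratchet: when an odd tail changes by one bit, this term can fall but cannot rise.

**Proposition 4.** *Let $s\ne0^n$, and let $x'$ be the resident after one mutation of $x\neq s$ has fixed or died out. Then*

$$\mathbb E\,V(x')\le\Big(1-\frac{\mu}{28n^3}\Big)V(x).$$

*Proof.* Put $\Delta=V(x')-V(x)$ and $q=\max\{\tau(x),1\}\le n$. Since $V(x)\le7nq$, it suffices to show that $\mathbb E\Delta\le-\mu q/(4n^2)$.

**Odd resident:** Only point-mutants arise. None raises $\lceil\tau/2\rceil$, so $\Delta\le2$. With probability at least $1/(2n)$, the deletion of a tail bit arises and fixes, and then $\Delta=-(4n+2)$. Hence

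$$\mathbb E\Delta\le2-\frac{4n+2}{2n}=-\frac1n\le-\frac{\mu q}{4n^2}.$$

**Even resident:** If the head is not full, only point-mutants arise. The favoured ones add a head bit and have $\Delta=-1$. One of them arises and fixes with probability at least $1/(2n)$.

If the head is full, then $q=\tau(x)$ and every repair deletes a tail bit. So the favoured mutants that can arise, other than $s$, are exactly those that delete one tail bit and one head bit. They have $\Delta=1-2=-1$. There are $|S|q\ge q$ of them, so one arises and fixes with probability at least $\mu q/n^2$.

In both cases, favoured mutants contribute at most $-\mu q/(2n^2)$ to $\mathbb E\Delta$. By Proposition 3, some other mutant arises and fixes with probability at most $\mu/M+\mu\cdot(1/M)$. One or two flips raise $V$ by at most $4n+4\le8n$. Since $M\ge64n^3$,

$$\mathbb E\Delta\le-\frac{\mu q}{2n^2}+\frac{16n\mu}{M}\le-\frac{\mu q}{4n^2}.\qquad\square$$

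**Number of mutations:** Let $T$ be the number of mutations until $s$ fixes, and let $x_t$ be the resident after $\min\{t,T\}$ mutations. We have $V(s)=0$, and $1\le V\le7n^2$ elsewhere. Therefore

$$\Pr[T>t]\le\mathbb E\,V(x_t)\le7n^2e^{-\mu t/(28n^3)}. \tag{5}$$

This is the first bound of Theorem 1. It also gives $\mathbb E\,T=O(\mu^{-1}n^3\log n)$.

It remains to check that each invasion is short. Kaznatcheev appeals here to the fixation times of Antal and Scheuring [8]. The standard device of counting crossings gives a direct bound.

**Proposition 5.** *Suppose that $x\ne s$, and that $x$ is even or $y$ is a point-mutant. An invasion that currently has $j$ mutants ends after at most $6jM(1+\ln M)$ further birth-death events in expectation.*

*Proof.* First, there is a threshold $c\in\{1,\dots,M\}$ such that $r_k\le1$ for $k<c$ and $r_k\ge2$ for $k\ge c$, except that $r_{M-1}$ may equal 1. For $y=s$, take $c=1$. Otherwise $\Gamma$ is affine and integer-valued, so such a threshold exists unless $\Gamma(1)>0>\Gamma(M-1)$. By (3), these inequalities force $E_{yx}=E_{xy}=0$ and $E_{xx}=E_{yy}=1$. Then $x$ is odd, so $y$ is a point-mutant, and by (2) it deletes a tail bit. This contradicts $E_{yy}=1$.

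Let $N_k^+$ and $N_k^-$ be the expected numbers of steps up and down from $k$. These are finite, with $N_k^+=r_kN_k^-$ and $N_1^-,N_{M-1}^+\le1$. Crossings between $k$ and $k+1$ alternate in direction, so

$$N_{k+1}^-\le N_k^++\mathbf 1_{k<j},\qquad N_k^+\le N_{k+1}^-+1\qquad(1\le k\le M-2).$$

Induction upwards from $1$, using the first inequality, gives $N_k^+\le N_k^-\le\min\{k,j\}$ for $k<c$. Induction downwards from $M-1$, using the second, gives $N_k^+\le2$ and $N_k^-\le1$ for $k\ge c$.

Thus state $k$ is left at most $3j$ times in expectation. Each event at $k$ leaves it with probability at least $\min\{k,M-k\}/M$. The expected duration is therefore at most

$$\sum_{k=1}^{M-1}\frac{3jM}{\min\{k,M-k\}}\le6jM(1+\ln M).\qquad\square$$

**Number of birth-death events:** Proposition 5 covers every invasion in our dynamics. From any state, even in the middle of an invasion, the expected number of events until $s$ fixes is therefore at most

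$$B=6M(1+\ln M)\big(M+\max_{x_0}\mathbb E\,T\big).$$

For $M=\Theta(n^3)$, this is $O(\mu^{-1}n^6\log^2n)$. By Markov's inequality, each block of $\lceil2B\rceil$ events reaches $s$ with probability at least $1/2$, whatever happened before. So $\lceil\log_2(1/\delta)\rceil$ blocks suffice.

**The empty parity:** We used $s\ne0^n$ only to find a favoured mutant of a stable resident. To cover all targets, let a stable resident produce $0^n$ with probability $\mu$, a double-mutant with probability $\mu$, and a point-mutant otherwise. If $s\ne0^n$, the new mutation cannot raise the potential, because $V(0^n)\le n<V(x)$. If $s=0^n$, it is favoured, so it arises and fixes with probability at least $\mu/2\ge\mu q/(2n^2)$. Proposition 4 thus holds for every $s$, and Proposition 5 still covers every invasion.

Finally, take $b$ and $\mu$ inverse polynomial in $n$, with $M=64n^3$ and $\beta=M/b$. All parameters and running times are then polynomial. This proves Theorem 1. □

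## 6 Discussion

The proof in [3] works through nine game matrices. It then follows the population from one local peak to the next, in order to obtain the transition probabilities of a walk on the peaks. Here, identity (2) replaces the matrices, and the potential $V$ replaces the two stages and the walk. We never look more than one mutation ahead. For an odd resident, the contraction needs the fixation probability of just one kind of mutant.

**Comparison of running times:** The population size $\Theta(n^3)$ is the same as in [3]. I write strong selection as $\beta b\ge M$, rather than $\beta>M$, because the decisive fitness advantage is $b/(M-1)$. Proposition 5 of [3] states bounds of $O(n/\mu)$ mutations and $O(n^7)$ birth-death events. The expected number of events here is $O(n^7)$ whenever $\mu\ge(\log^2n)/n$.

I do not recover the bound $O(n/\mu)$, and with $\mu$ as the relative frequency of double-mutations it cannot hold for all targets. Take $|S|=1$ and a resident with a full head and two tail bits. Only three double-mutants are favoured. By Proposition 3, each mutation changes this resident with probability at most $3\mu/\binom n2+2\mu/M$. So $\Omega(n^2/\mu)$ mutations are needed in expectation, and any bound on birth-death events must also grow with $1/\mu$.

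**Noise and estimated fitness:** Classification noise of rate $\eta<1/2$ turns each fitness $\omega$ into $\eta+(1-2\eta)\omega$. Dividing $\beta$ by $1-2\eta$ restores exactly the process above.

Suppose also that parents are selected using fitness estimates with arbitrary errors of size at most $\alpha$. Each choice of parent keeps at least a fraction $e^{-2\beta\alpha}$ of its probability. With the inverse polynomial tolerance $\alpha=1/(2\beta\lceil2B\rceil)$, each block still succeeds with probability at least $1/(2e)$. The bound on birth-death events therefore holds with a larger constant.

**Double-mutations at every resident:** The bound on mutations does not require the mutation rule to recognise stable residents. Suppose that every resident produces a double-mutant with probability $\mu\le1/(100n^2)$. At an unstable resident, the estimates in Proposition 4 give $\mathbb E\Delta\le-1/(4n)$ for a point-mutation. Including double-mutations,

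$$\mathbb E\Delta\le-\frac{1-\mu}{4n}+8n\mu\le-\frac1{8n}\le-\frac{\mu q}{4n^2},$$

so (5) is unchanged. For such $\mu$, the restriction to stable residents matters only in Proposition 5, where it prevents a long coexistence of two odd genotypes.
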